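\documentclass[11pt]{amsart}
\usepackage[text={440pt,575pt},centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NN}{\mathrm{N}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\oP}{o_{\PP}}
\newcommand{\ts}{\vartheta^*}
\newcommand{\tk}{\hat\vartheta_k}
\newcommand{\weak}{\overset{\mathcal{D}}{\longrightarrow}}

\title[Limit theorems for a specification test in copula regression]{A short proof of the limit theorems for a specification test in copula regression}
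\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dette and D\"orr (2026) estimate the $L^2$-distance between a regression function and a copula regression model by a kernel statistic. They state that it is consistent, that it is asymptotically normal under the null hypothesis and under fixed alternatives, and that it has a pivotal limit after self-normalization. We derive all four results from one expansion, whose remainder is of order $1/n$ uniformly over the subsamples. The expansion needs only a deterministic linearization of the residuals and a variance bound for $U$-statistics. It also corrects the two limiting variances, which are false as originally stated. The studentized test and the pivotal limit remain valid.
\end{abstract}

\maketitle

\section{Introduction}

In the regression model
\[
Y=m(X)+\varepsilon
\]
with a covariate $X\in\R^d$, the function $m$ is determined by the copula and the margins of $(Y,X)$. \citet{Noh} estimate it by fitting a parametric copula and inserting the empirical margins. A wrong copula family can give a very poor fit \citep{DVV}. For this reason \citet{DD}, cited below as DD, consider a weighted $L^2$-distance $M^2$ between $m$ and the regression function induced by the family. Their estimator $W_n$ of $M^2$ is a kernel-weighted quadratic form in the residuals. For parametric regression, such forms were studied by \citet{Zheng} and, under fixed alternatives, by \citet{DS}.

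The main results of DD are four limit theorems for $W_n$, and we know of no proof other than theirs. It splits $W_n$ into as many as six terms and uses nine lemmas, Donsker classes and the expansion of the regression estimator by \citet{Noh}. The steps are then repeated for the sequential statistic.

Our proof rests on two observations. First, the weighted residual is a linear combination of order statistics of the responses, so it has a deterministic linearization with a quadratic remainder. Second, inserting the linear term into the quadratic form gives a single $U$-statistic of order three. Its kernel is singular in the first two arguments and centered in the third, so it differs from its linear projection by $\OP(1/n)$. This error is negligible on the scale $1/(nh^{d/2})$ of the null hypothesis and on the scale $1/\sqrt n$ of the alternative. One calculation therefore serves all four theorems.

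The tools are classical. The linearization is the differential of an $L$-statistic \citep{Boos}, and its linear terms appear pointwise in \citet{Noh}. The variance bound is that of \citet{Hoeffding}; for kernels depending on $n$ see \citet{PSS} and \citet{YM}. Uniformity comes from the reverse martingale property of $U$-statistics, as in \citet{MS}. Besides textbook probability we quote only the central limit theorem of \citet{Hall}. As in DD, it is applied under the null hypothesis after all estimated quantities have been removed.

Two constants in DD have to be changed. Their null variance contains the wrong power of a weight. Their variance under alternatives omits a covariance and, for $d\ge2$, contributions of the weight. We prove the theorems with the correct constants and give counterexamples to the original ones.

Section~\ref{sec2} fixes the notation. Section~\ref{sec3} states the expansion and the limit theorems for $W_n$, and Section~\ref{sec4} treats self-normalization. The counterexamples are in Section~\ref{sec5}, and Section~\ref{sec6} concludes. The theorems are proved in Appendix~\ref{appA} and the lemmas in Appendix~\ref{appB}.

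\section{The copula regression estimator}\label{sec2}

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent copies of $Z=(X,Y)$. We write $z=(x,y)$ for a point of $\R^{d+1}$, and put $x_0=y$. Let $F_0$ be the distribution function of $Y$, let $\F(x)=(F_1(x_1),\dots,F_d(x_d))$ collect the margins of $X$, and let $p$ be the density of $X$. The empirical versions based on $Z_1,\dots,Z_k$ are $\hat F_{jk}$ and $\hat\F_k$, and $P_kf=k^{-1}\sum_{i\le k}f(Z_i)$.

Fix $\delta\in(0,1]$ and let $I_n=\{\lfloor\delta n\rfloor,\dots,n\}$. \emph{The symbols $\OP$ and $\oP$ always refer to the maximum absolute value over $k\in I_n$.} The choice $\delta=1$ gives statements about the full sample.

Consider copula densities $c(u_0,u,\vartheta)$, $\vartheta\in\Theta$, and put $c_X(u,\vartheta)=\int_0^1c(v,u,\vartheta)\dd v$. With $V(z)=(F_0(y),\F(x))$ and its empirical version $\hat V_k$, the pseudo-maximum likelihood estimator and its target are
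\begin{equation}\label{pl}
\tk=\arg\max_{\vartheta\in\Theta}P_k\log c(\hat V_k,\vartheta),\qquad
\ts=\arg\max_{\vartheta\in\Theta}\E\log c(V(Z),\vartheta).
\end{equation}
The model approximates $m(x)=\E(Y\mid X=x)$ by
\[
m^*(x)=\frac{\E\bigl(Yc(F_0(Y),\F(x),\ts)\bigr)}{c_X^*(x)},\qquad c_X^*(x)=c_X(\F(x),\ts)>0 .
\]
We never expand this ratio. Instead we work with the weighted residual and its estimate,
\begin{align*}
r(z)&=(y-m^*(x))\,c_X^*(x),\\
\hat r_k(z)&=y\,c_X(\hat\F_k(x),\tk)-\frac1k\sum_{l\le k}Y_l\,c(\hat F_{0k}(Y_l),\hat\F_k(x),\tk).
\end{align*}
In the notation of DD, $\hat r_n(Z_i)=e_i\hat c_X(\hat U_i)$.

Let $\lambda=\partial_\vartheta\log c$ and $J=-\E\,\partial_\vartheta\lambda(V(Z),\ts)$. The influence function of $\tk$ \citep[see][]{GGR,CF} is
\begin{equation}\label{eta}
\begin{split}
\eta(z')&=J^{-1}\bigl(\lambda(V(z'),\ts)+\E\chi(Z,z')\bigr),\\
\chi(z,z')&=\sum_{j=0}^d\partial_{u_j}\lambda(V(z),\ts)\bigl(\ind\{x_j'\le x_j\}-F_j(x_j)\bigr).
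\end{split}
\end{equation}
Formulas \eqref{pl} and \eqref{eta}, like their counterparts in DD, presuppose the following.
\begin{enumerate}[label=(PL)]
\item The maximizer $\ts$ is unique, $c(\cdot,\ts)$ is positive, and $J$ is invertible.
\end{enumerate}
In their equation (2.7), DD take from the literature the case $\delta=1$ of the expansion
\begin{equation}\label{lin}
\tk-\ts=P_k\eta+\oP(n^{-1/2}).
\end{equation}
Section~\ref{sec3} uses only \eqref{lin}, and neither (PL) nor the form of $\eta$. Section~\ref{sec4} needs \eqref{lin} for $\delta<1$, which we prove from (PL).

\section{The estimated deviation and its limit distributions}\label{sec3}

\subsection{An expansion of the statistic}
For a kernel $K$ and a bandwidth $h=h_n$, put $K_h=h^{-d}K(\cdot/h)$ and
\[
Q_k(f,f')=\frac1{k(k-1)}\sum_{1\le i\ne j\le k}K_h(X_i-X_j)f(Z_i)f'(Z_j),\qquad T_k=Q_k(\hat r_k,\hat r_k).
\]
The statistic of DD is $W_n=T_n$. With $g=(m-m^*)c_X^*p$ and the convolution $g_h=K_h*g$, the measure of deviation and its smoothed version are
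\[
M^2=\int g(x)^2\dd x,\qquad \mu_n=\int g(x)g_h(x)\dd x .
\]
We make the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item $Z$ has a Lebesgue density, $p$ is bounded, and $\E\bigl(\E(Y^4\mid X)^2\bigr)<\infty$.
\item $\Theta$ is a compact subset of a Euclidean space with $\ts$ in its interior, and $c$ is twice continuously differentiable on $[0,1]^{d+1}\times\Theta$.
\item $K$ is bounded, symmetric and integrable with $\int K=1$. Moreover, $h\to0$ and $nh^d\to\infty$.
\item Expansion \eqref{lin} holds for $\delta=1$, with $\E\eta(Z)=0$ and $\E|\eta(Z)|^2<\infty$.
\end{enumerate}

\begin{remark}
These conditions are contained in the standing assumptions of DD and their (R1)--(R5). We do not need their smoothness conditions on $p$, $m-m^*$, $\E(Y^4\mid X=\cdot)$ and $K$, nor the independence of $\varepsilon$ and $X$.

We read the differentiability in (R3) on the closed cube. The statistic evaluates $c$ on the boundary, and DD use global Lipschitz constants of $c$ and its derivatives to prove their Lemmas A.1 and A.3. Unbounded densities, such as that of the Gaussian copula, are thus covered by neither proof.

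We have also repaired some misprints in the definitions of DD. These are the arguments in $\mu_n$, the upper summation limit in the subsample likelihood, and the matrix and integrating measure in $\eta$.
\end{remark}

To state the expansion, let
\[
R(y,u,\vartheta)=\int_0^1\bigl(y-F_0^{-1}(v)\bigr)c(v,u,\vartheta)\dd v ,
\]
so that $r(z)=R(y,\F(x),\ts)$. The effect of estimating the parameter is described by $\dot r(z)=\partial_\vartheta R(y,\F(x),\ts)$, and that of estimating the margins by
\begin{align*}
\psi(z,z')={}&\sum_{j=1}^d\partial_{u_j}R(y,\F(x),\ts)\bigl(\ind\{x_j'\le x_j\}-F_j(x_j)\bigr)\\
&+\int_\R\bigl(\ind\{y'\le s\}-F_0(s)\bigr)c(F_0(s),\F(x),\ts)\dd s .
\end{align*}
For a function $f$ on $\R^d$, put $b_f=\E(f(X)\dot r(Z))$ and $\phi_f(z)=\E(f(X)\psi(Z,z))$.

\begin{proposition}\label{prop}
Assume \textup{(A1)--(A3)} and $\tk-\ts=\OP(n^{-1/2})$. Then
\begin{equation}\label{master}
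T_k=Q_k(r,r)+2P_k\phi_{g_h}+2b_{g_h}^\top(\tk-\ts)+\OP(1/n).
\end{equation}
\end{proposition}

Its first consequence is Theorem 3.1 of DD.

\begin{theorem}\label{cons}
Under \textup{(A1)--(A4)}, $W_n\to M^2$ in probability and $\E W_n\to M^2$.
\end{theorem}

\subsection{The limit under the null hypothesis}
If $M^2=0$, then $g_h=0$ and both linear terms in \eqref{master} vanish. The copula family itself need not be correct. Let $\sigma^2(x)=\Var(Y\mid X=x)$.

\begin{theorem}\label{null}
Assume \textup{(A1)--(A4)} and $M^2=0$. Then $nh^{d/2}W_n\weak\NN(0,\sigma_0^2)$, where
\[
\sigma_0^2=2\int K(u)^2\dd u\int\sigma^2(x)^2c_X^*(x)^4p(x)^2\dd x .
\]
Moreover,
\[
\hat\sigma_{0,n}^2=\frac{2h^d}{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j)^2\,\hat r_n(Z_i)^2\,\hat r_n(Z_j)^2\overset{\PP}{\longrightarrow}\sigma_0^2 .
\]
\end{theorem}

This is Theorem 3.2 of DD with $(c_X^*)^4$ in place of $(c_X^*)^2$. The estimator $\hat\sigma_{0,n}^2$ is theirs, so their test has the asserted asymptotic level.

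\subsection{The limit under fixed alternatives}
In general all three terms of \eqref{master} contribute. Define
\[
\xi_f(z)=f(x)r(z)-\E\bigl(f(X)r(Z)\bigr)+\phi_f(z)+b_f^\top\eta(z),\qquad \tau^2=\E\,\xi_g(Z)^2 .
\]

\begin{theorem}\label{alt}
Under \textup{(A1)--(A4)}, $\sqrt n\,(W_n-\mu_n)\weak\NN(0,4\tau^2)$.
\end{theorem}

This is Theorem 3.3 of DD with $\tau^2$ in place of their $\sigma_1^2+\sigma_2^2$.

\section{Pivotal inference}\label{sec4}

Self-normalization \citep[see][]{Shao} removes the unknown factor $\tau$. In our notation, the sequential statistic of DD is
\[
W_n(t)=\frac{\lfloor nt\rfloor-1}{n-1}\,T_{\lfloor nt\rfloor},\qquad t\in[\delta,1].
\]
The next result is their Theorem 4.1. As in their introduction, a fixed alternative means $M^2>0$.

\begin{theorem}\label{pivot}
Let $\delta\in(0,1)$ and let $\tk$ be the estimator \eqref{pl}. Assume \textup{(PL)}, \textup{(A1)--(A3)} and $M^2>0$. Then, for a standard Brownian motion $B$,
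\[
\frac{W_n-\mu_n}{\int_\delta^1|W_n(t)-tW_n|\dd t}\weak\frac{B(1)}{\int_\delta^1|B(t)-tB(1)|\dd t}.
\]
\end{theorem}

The confidence intervals and the tests of relevant hypotheses in DD are built on this limit. They are therefore unaffected by the change of variance.

\section{Two examples on the limiting variances}\label{sec5}

Both examples satisfy the assumptions of DD and ours. We take $\Theta=[-1/2,1/2]$ and write $\varphi$ for the standard normal density.

\subsection{The null hypothesis}
Let $d=2$ and $c(u_0,u,\vartheta)=1+\vartheta(1-2u_1)(1-2u_2)$. Let the data have this copula with $\vartheta=1/4$, and standard normal margins. Then $\sigma^2\equiv1$ and $p(x)=c_X^*(x)\varphi(x_1)\varphi(x_2)$. Put $A=c_X^*(N)-1$, where $N$ has two independent $\NN(0,1/2)$ coordinates. Up to a common positive factor, $\sigma_0^2$ equals $\E(1+A)^6$ and the variance stated in DD equals $\E(1+A)^4$. Since $A$ is symmetric and not zero, the first is strictly larger.

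\subsection{A fixed alternative}
Let $d=1$ and $Y=X^2+\varepsilon$, with $X$ and $\varepsilon$ independent and standard normal. Fit the family $c(u_0,u,\vartheta)=1+\vartheta(1-2u_0)(1-2u)$. The expected log-likelihood is strictly concave, and it is even because $(-X,Y)$ has the law of $(X,Y)$. Hence $\ts=0$, and
\[
r(z)=y-1,\qquad g(x)=(x^2-1)\varphi(x),\qquad \psi(z,z')=-r(z').
\]
Also $b_g=0$, since $\dot r$ is an odd function of $x$. With $\bar g=\E g(X)$ we get
\[
\tau^2=\Var\bigl(g(X)r(Z)\bigr)+\bar g^2\,\Var(Y)-2\bar g\,\E\bigl(g(X)r(Z)^2\bigr).
\]
The function $\mathcal M_1(x)$ of DD is here $Y_1-1$ plus an odd function of $x$, so their $\sigma_1^2+\sigma_2^2$ is the sum of the first two terms. But
\begin{align*}
\bar g&=\int(x^2-1)\varphi(x)^2\dd x=-\frac1{4\sqrt\pi},\\
\E\bigl(g(X)r(Z)^2\bigr)&=\int\bigl((x^2-1)^3+x^2-1\bigr)\varphi(x)^2\dd x=-\frac3{16\sqrt\pi}.
\end{align*}
Thus $\tau^2=\sigma_1^2+\sigma_2^2-3/(32\pi)$.

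\section{Concluding remarks}\label{sec6}

Up to an error of order $1/n$, estimating the copula regression model adds only linear terms to the quadratic form $Q_k(r,r)$, and these vanish when $M^2=0$. The copula structure enters this expansion only through Lemma~\ref{res}, so the argument applies to other residuals with such a linearization. Copula densities that are unbounded at the boundary would require rescaled ranks and growth conditions, and we have not treated them.

\appendix

\section{Proofs of the theorems}\label{appA}

Throughout, $C$ denotes constants that do not depend on $n$, $k$ or $z$, and $w(z)=1+|y|$. By (A2), $R$ and its derivatives in $(u,\vartheta)$ up to order two are bounded by $Cw$. Since $\int|\ind\{y'\le s\}-F_0(s)|\dd s=\E|Y-y'|$, we have
\begin{equation}\label{bounds}
|r|+|\dot r|\le Cw,\qquad|\psi(z,z')|\le C\bigl(w(z)+w(z')\bigr),\qquad\E\psi(z,Z)=0 .
\end{equation}
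For functions $f_n$ with $\E f_n(Z)=0$, Kolmogorov's inequality gives
\begin{equation}\label{kolm}
P_kf_n=\OP\bigl(n^{-1/2}(\E f_n(Z)^2)^{1/2}\bigr).
\end{equation}

\subsection*{Proof of Proposition~\ref{prop}}
We use two lemmas. The first linearizes the residual.

\begin{lemma}\label{res}
Under the assumptions of Proposition~\ref{prop},
\[
D_k:=\hat r_k-r=\dot r^\top(\tk-\ts)+\frac1k\sum_{l\le k}\psi(\cdot,Z_l)+\rho_k ,
\]
where $\sup_z|D_k|/w=\OP(n^{-1/2})$ and $\sup_z|\rho_k|/w=\OP(1/n)$.
\end{lemma}

For the second, let $H=H(Z_1,\dots,Z_q)$, $q\in\{2,3\}$, be square integrable. It may depend on $n$ and need not be symmetric. Let $U_kH$ be its average over all $q$-tuples of distinct indices in $\{1,\dots,k\}$. For $S\subseteq\{1,\dots,q\}$ put $Z_S=(Z_i)_{i\in S}$ and
\[
H_S=\E(H\mid Z_S),\qquad H^\circ(z)=\sum_{i=1}^q\bigl(\E(H\mid Z_i=z)-\E H\bigr).
\]
We call $H$ \emph{dominated} if $|H|\le C|K_h(X_1-X_2)|\sum_{i\le q}w(Z_i)^2$.

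\begin{lemma}\label{ustat}
\textup{(a)} For every such $H$, dominated or not,
\[
\E\max_{k\in I_n}\bigl(U_kH-\E H-P_kH^\circ\bigr)^2\le C\sum_{|S|\ge2}n^{-|S|}\,\E H_S^2 .
\]
\textup{(b)} If $H$ is dominated, then $\E H_S^2=O(h^{-d})$ when $\{1,2\}\subseteq S$, and $\E H_S^2=O(1)$ otherwise.
\end{lemma}

Since $n^{-2}h^{-d}=o(1/n)$, the lemma and \eqref{kolm} show that every dominated $H$ satisfies
\begin{equation}\label{dom}
U_kH=\E H+P_kH^\circ+\oP(n^{-1/2})=\E H+\OP(n^{-1/2}),
\end{equation}
with $\E H=O(1)$ and $\E(U_nH)^2=O(1)$. In particular,
\[
A_k:=U_k\bigl[|K_h(X_1-X_2)|\bigl(w(Z_1)^2+w(Z_2)^2\bigr)\bigr]=\OP(1).
\]

Now write $T_k=Q_k(r,r)+2Q_k(r,D_k)+Q_k(D_k,D_k)$ and insert Lemma~\ref{res}. Both $|Q_k(D_k,D_k)|$ and $|Q_k(r,\rho_k)|$ are at most $\OP(1/n)A_k$. Because
\begin{equation}\label{smooth}
\E\bigl(K_h(X-x)r(Z)\bigr)=g_h(x),
\end{equation}
\eqref{dom} gives $Q_k(r,\dot r)=b_{g_h}+\OP(n^{-1/2})$. The parameter term thus contributes $b_{g_h}^\top(\tk-\ts)+\OP(1/n)$ to $Q_k(r,D_k)$.

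For the remaining term take $H=K_h(X_1-X_2)r(Z_1)\psi(Z_2,Z_3)$, which is dominated. Separating the summands with $l\in\{i,j\}$ gives
\[
Q_k\Bigl(r,\frac1k\sum_{l\le k}\psi(\cdot,Z_l)\Bigr)=\frac{k-2}k\,U_kH+O(A_k/k)=U_kH+\OP(1/n).
\]
By \eqref{bounds}, $H_S=0$ unless $3\in S$. So $\E H=0$ and $H_{\{1,2\}}=0$, and $H^\circ=\phi_{g_h}$ by \eqref{smooth}. The bound in Lemma~\ref{ustat}(a) is therefore $O(n^{-2}+n^{-3}h^{-d})=O(n^{-2})$. Hence $U_kH=P_k\phi_{g_h}+\OP(1/n)$, which proves \eqref{master}.\qed

\subsection*{Proof of Theorems~\ref{cons} and~\ref{alt}}
Suppose that \eqref{lin} holds for the given $\delta$. By \eqref{dom} and \eqref{smooth},
\[
Q_k(r,r)=\mu_n+2P_k(g_hr-\mu_n)+\oP(n^{-1/2}),
\]
so \eqref{master} becomes $T_k=\mu_n+2P_k\xi_{g_h}+\oP(n^{-1/2})$.

As $p$ is bounded and $\E r(Z)^4<\infty$, the function $g=\E(r(Z)\mid X=\cdot)\,p$ lies in $L^2(\R^d)\cap L^4(\R^d)$. The kernels $K_h$ form an approximate identity, so $g_h\to g$ in both spaces. In particular $\mu_n\to M^2$. The function $\xi_f$ is centered and linear in $f$, and \eqref{bounds} and H\"older's inequality give $\E\xi_f(Z)^2\le C\|f\|_4^2$. Applying \eqref{kolm} to $\xi_{g_h-g}$, we obtain
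\begin{equation}\label{iid}
T_k=\mu_n+2P_k\xi_g+\oP(n^{-1/2}).
\end{equation}
For $\delta=1$, the central limit theorem now gives Theorem~\ref{alt}, and hence $W_n\to M^2$ in probability.

For the means, note that $c$ is bounded, so $|\hat r_n|\le Cw\,P_nw$ and $|W_n|\le C(P_nw)^2A_n$. For any event $\mathcal E$, the Cauchy--Schwarz and Jensen inequalities give
\[
\bigl(\E|W_n|\ind_{\mathcal E}\bigr)^2\le C\,\E A_n^2\,\max_{i\le n}\E\bigl(w(Z_i)^4\ind_{\mathcal E}\bigr).
\]
The right side is bounded, and it tends to zero with $\PP(\mathcal E)$ uniformly in $n$. Thus $(W_n)$ is uniformly integrable and $\E W_n\to M^2$.\qed

\subsection*{Proof of Theorem~\ref{null}}
Take $\delta=1$ and $H=K_h(X_1-X_2)r(Z_1)r(Z_2)$. Since $g_h=0$, we have $\E(H\mid Z_1)=0$, and \eqref{master} reads $W_n=U_nH+\OP(1/n)$. Put $G(z,z')=\E(H(Z,z)H(Z,z'))$. For symmetric square-integrable kernels with $\E(H\mid Z_1)=0$, Theorem~1 of \citet{Hall} states that
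\begin{equation}\label{hall}
\frac{\E G(Z_1,Z_2)^2+n^{-1}\E H^4}{(\E H^2)^2}\to0
\quad\text{implies}\quad
\frac{nU_nH}{(2\E H^2)^{1/2}}\weak\NN(0,1).
\end{equation}

Let $a_j(x)=\E(r(Z)^j\mid X=x)p(x)$, so that $a_2=\sigma^2(c_X^*)^2p$. By (A1), $a_4\in L^1\cap L^2$. Since $a_2^2\le\|p\|_\infty a_4$, also $a_2\in L^2\cap L^4$. With $(K^j)_h=h^{-d}K^j(\cdot/h)$ and $x_5=x_1$,
\begin{align*}
h^d\,\E H^2&=\int a_2\cdot\bigl((K^2)_h*a_2\bigr)\longrightarrow\|K\|_2^2\|a_2\|_2^2=\sigma_0^2/2,\\
h^{3d}\,\E H^4&=\int a_4\cdot\bigl((K^4)_h*a_4\bigr)\le\|K\|_4^4\|a_4\|_2^2,\\
\E G(Z_1,Z_2)^2&=\int_{(\R^d)^4}\prod_{i=1}^4K_h(x_i-x_{i+1})a_2(x_i)\dd x_i\le h^{-d}\|K\|_\infty\|K\|_1^3\|a_2\|_4^4 .
\end{align*}
In the last line we used $\prod_ia_2(x_i)\le\frac14\sum_ia_2(x_i)^4$, bounded one kernel by its supremum and integrated out the other three. As $Z$ has a density, $\sigma_0>0$. The first ratio in \eqref{hall} is thus $O(h^d+(nh^d)^{-1})$, and the normal limit follows.

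By Lemma~\ref{res}, replacing $\hat r_n$ by $r$ in $\hat\sigma_{0,n}^2$ causes an error of at most
\[
\oP(1)\,h^d\,U_n\bigl[K_h(X_1-X_2)^2w(Z_1)^2w(Z_2)^2\bigr],
\]
which is $\oP(1)$ by Lemma~\ref{ustat}(b) and Markov's inequality. What remains is $2h^dU_n(H^2)$. Its mean tends to $\sigma_0^2$, and its variance is $O(n^{-1}h^{2d}\E H^4)=O((nh^d)^{-1})$.\qed

\subsection*{Proof of Theorem~\ref{pivot}}
We need two facts that do not involve the kernel. The first is used without proof in DD. The second needs an argument once the variance is corrected.

\begin{lemma}\label{mle}
Under \textup{(PL)}, \textup{(A1)} and \textup{(A2)}, the function $\eta$ in \eqref{eta} is bounded and centered, and \eqref{lin} holds for every $\delta\in(0,1]$.
\end{lemma}

\begin{lemma}\label{pos}
Under the same assumptions, $M^2>0$ implies $\tau>0$.
\end{lemma}

By Lemma~\ref{mle}, \eqref{iid} holds for the given $\delta$. Hence, uniformly in $t\in[\delta,1]$,
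\[
\sqrt n\,\bigl(W_n(t)-t\mu_n\bigr)=\frac2{\sqrt n}\sum_{i\le nt}\xi_g(Z_i)+\oP(1).
\]
By Donsker's theorem for partial sums, this process converges weakly to $2\tau B$. The map $f\mapsto f(1)/\int_\delta^1|f(t)-tf(1)|\dd t$ is continuous in the supremum norm wherever its denominator is positive. By Lemma~\ref{pos}, this holds almost surely at $2\tau B$. The continuous mapping theorem finishes the proof.\qed

\section{Proofs of the lemmas}\label{appB}

\subsection*{Proof of Lemma~\ref{res}}
Let
\[
\epsilon_k=|\tk-\ts|+\|\hat F_{0k}-F_0\|_1+\sum_{j=0}^d\|\hat F_{jk}-F_j\|_\infty .
\]
At $k=n$ each norm has mean $O(n^{-1/2})$. For the supremum norms this is the Dvoretzky--Kiefer--Wolfowitz inequality. For the $L^1$-norm the mean is at most $n^{-1/2}\int\sqrt{F_0(1-F_0)}$, and the integral is finite as $\E Y^4<\infty$. Multiplied by $k$, each norm is the norm of a sum of independent centered functions, and so a submartingale in $k$. Doob's inequality gives $\epsilon_k=\OP(n^{-1/2})$. In particular, we may assume that all $\tk$ lie in a ball around $\ts$ contained in $\Theta$.

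The rest is deterministic. Fix $z$, and put $u=\F(x)$, $\hat u=\hat\F_k(x)$ and $a(v)=c(v,\hat u,\tk)$. Almost surely there are no ties, and $a$ is Lipschitz. In terms of the order statistics of $Y_1,\dots,Y_k$, the sum in $\hat r_k(z)$ is therefore
\[
\frac1k\sum_{l\le k}Y_{(l)}\,a(l/k)=\int_0^1\hat F_{0k}^{-1}(v)a(v)\dd v+O(k^{-1}P_kw).
\]
Since $F_0^{-1}(v)-\hat F_{0k}^{-1}(v)=\int\bigl(\ind\{v\le\hat F_{0k}(s)\}-\ind\{v\le F_0(s)\}\bigr)\dd s$, Fubini's theorem yields
\[
\hat r_k(z)=R(y,\hat u,\tk)+\int_\R\int_{F_0(s)}^{\hat F_{0k}(s)}a(v)\dd v\dd s+O(k^{-1}P_kw).
\]
Expand $R$ to first order at $(u,\ts)$, with an error of at most $Cw(z)\epsilon_k^2$. In the double integral replace $a(v)$ by $c(F_0(s),u,\ts)$, with an error of at most $C\epsilon_k\|\hat F_{0k}-F_0\|_1\le C\epsilon_k^2$. The resulting linear terms are those in the lemma, and they are bounded by $Cw(z)\epsilon_k$. The remainder satisfies $|\rho_k|\le Cw\,(\epsilon_k^2+k^{-1}P_kw)$, where $P_kw=\OP(1)$.\qed

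\subsection*{Proof of Lemma~\ref{ustat}}
(a) The expression in brackets is $U_k\tilde H$, where $\tilde H=H-\E H-\sum_i(H_{\{i\}}-\E H)$. The variable $\tilde H_S$ is $H_S$ minus its orthogonal projection onto sums of functions of one observation. So $\tilde H_S=0$ for $|S|\le1$, and always $\E\tilde H_S^2\le\E H_S^2$.

Expand $\E(U_k\tilde H)^2$ as an average over pairs of tuples. Suppose the common indices occupy the positions $S$ in one tuple and $S'$ in the other. Conditioning on the common observations bounds the expected product by $\frac12(\E\tilde H_S^2+\E\tilde H_{S'}^2)$. A fraction $O(k^{-|S|})$ of all pairs has this pattern, which proves the bound for $k=\lfloor\delta n\rfloor$. Finally, $U_k\tilde H$ is the conditional mean of $\tilde H$ given the unordered sample $\{Z_1,\dots,Z_k\}$ and $Z_{k+1},Z_{k+2},\dots$. For fixed $n$ it is thus a reverse martingale in $k$, and Doob's $L^2$-inequality bounds the maximum.

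(b) Put $L=|K_h(X_1-X_2)|$ and $\bar w=\sum_iw(Z_i)^2$. If $S$ omits $1$ or $2$, then $\E(L\mid Z_S)\le\|p\|_\infty\|K\|_1$. Taking singletons for $S$ shows that $\E(L\bar w^2)\le C\,\E w(Z)^4<\infty$. For every $S$ that omits $1$ or $2$, the Cauchy--Schwarz inequality now gives
\[
\E H_S^2\le C\,\E\bigl(\E(L\mid Z_S)\,\E(L\bar w^2\mid Z_S)\bigr)\le C .
\]
For the other sets, $\E H_S^2\le\E H^2\le Ch^{-d}\,\E(L\bar w^2)$.\qed

\subsection*{Proof of Lemma~\ref{mle}}
Strong consistency follows by the argument of \citet{Wald}. The function $\log c$ is bounded above and continuous as a map into $[-\infty,\infty)$. Let $\vartheta\ne\ts$. By monotone convergence, the supremum of $\log c$ over a ball of small fixed radius around $(V(Z),\vartheta)$ has mean less than $\E\log c(V(Z),\ts)$. The complement in $\Theta$ of an open neighborhood of $\ts$ is compact, so finitely many such $\vartheta$ suffice to cover it. By the strong law and the Glivenko--Cantelli theorem, the criterion in \eqref{pl} is eventually smaller on this complement than at $\ts$. Thus $\tk\to\ts$ almost surely.

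On the product of the cube and a small closed ball around $\ts$, the score $\lambda$ and its first derivatives are uniformly continuous and bounded. Also $\E\lambda(V(Z),\ts)=0$, since $\ts$ is an interior maximizer, and $\E\chi(z,Z)=0$. So $\eta$ is bounded and centered. Almost surely, as $k\to\infty$, Taylor's formula for the equation $P_k\lambda(\hat V_k,\tk)=0$ and the strong law give
\[
J(\tk-\ts)=P_k\lambda(V,\ts)+\frac1{k^2}\sum_{i,l\le k}\chi(Z_i,Z_l)+o\bigl(|\tk-\ts|+\|\hat V_k-V\|_\infty\bigr).
\]
By Lemma~\ref{ustat}(a) for the bounded kernel $\chi$, the first two terms on the right equal $JP_k\eta+\OP(1/n)$. We have $P_k\eta=\OP(n^{-1/2})$ by \eqref{kolm}, and $\|\hat V_k-V\|_\infty=\OP(n^{-1/2})$ as in the proof of Lemma~\ref{res}. An almost sure $o(1)$ is uniform over $k\in I_n$. Since $J$ is invertible, we obtain first $\tk-\ts=\OP(n^{-1/2})$ and then \eqref{lin}.\qed

\subsection*{Proof of Lemma~\ref{pos}}
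Put $\gamma(y)=\E\bigl(g(X)c(F_0(y),\F(X),\ts)\bigr)$ and $\lambda_0(z)=\partial_{u_0}\lambda(V(z),\ts)$. Differentiating the definitions of $r$, $\phi_g$ and $\eta$ gives, for almost every $y$ and all $x$,
\[
\partial_y\xi_g(z)=g(x)c_X^*(x)-\gamma(y)+F_0'(y)\,b_g^\top J^{-1}\bigl(\lambda_0(z)-\E(\lambda_0(Z)\mid Y=y)\bigr).
\]
Suppose that $\tau=0$, so that $\xi_g(Z)=0$ almost surely. For fixed $x$, the zeros of $\xi_g(x,\cdot)$ with a nonzero derivative are isolated, hence countable. As $Z$ has a density, $\partial_y\xi_g(Z)=0$ almost surely. Conditioning on $Y$ removes the last term of the display and leaves $\E(g(X)c_X^*(X)\mid Y)=\gamma(Y)$. Multiply by $Y$ and take expectations. By Fubini's theorem and the definition of $m^*$,
\[
0=\E\bigl(Yg(X)c_X^*(X)\bigr)-\E\bigl(g(X)m^*(X)c_X^*(X)\bigr)=\E\bigl(g(X)r(Z)\bigr)=M^2 .
\]
This contradicts $M^2>0$.\qed

\end{document}
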